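# Approximately Maximizing a Sum of n Submodular Functions on m Items with Õ(n + m) Evaluations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many submodular objectives are sums of $n$ functions, one per user, over $m$ items. To our knowledge, every previous algorithm with a near-optimal ratio for general sums evaluates the summands $\Omega(nm)$ times in the worst case. We show that $\tilde O(n+m)$ evaluations suffice, where one evaluation returns the value of one summand on one set. Our randomized algorithm has expected ratio $1-1/e-\eta$ for monotone summands and $1/e-\eta$ for non-negative summands, under any matroid constraint. Here $\tilde O$ hides factors polynomial in $\log(nm)$ and $1/\eta$. For monotone summands with values in $[0,1]$ held by $l$ clients, the same number of evaluations suffices in expectation under $(\varepsilon,\delta)$-differential privacy with an untrusted server. For $\varepsilon\le1$, the additive error is then $\tilde O(k\sqrt{lm}\log(2/\delta)/\varepsilon)$, where $k$ is the rank. Randomization is essential. For a large constant $c$, a deterministic constant-factor algorithm needs $\Omega(nm/\log m)$ evaluations when $n\ge c\log m$ and $k\le m/c$.

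## CCS CONCEPTS

• **Theory of computation** → **Submodular optimization and polymatroids**; • **Security and privacy** → **Privacy-preserving protocols**.

## KEYWORDS

decomposable submodular maximization, query complexity, differential privacy

## 1 INTRODUCTION

In federated analytics, an objective is usually a sum with one term per user, and no participant can evaluate it in a single step. A central example is *decomposable submodular maximization*: given submodular functions $f_1,\dots,f_n$ on $m$ items, find a feasible set that maximizes $F=\sum_i f_i$. In facility location, for instance, $f_i(S)$ is the benefit that user $i$ obtains from the nearest facility in $S$.

Fast algorithms query the objective about $m$ times, but each query to $F$ involves all $n$ summands. The resulting cost $nm$ is a main concern of the study of private federated submodular maximization [1] from which this work starts. That study samples users at a rate $\gamma$, which gives $O(nmk\gamma)$ evaluations for solutions of size $k$, at an additive loss that grows with $1/\gamma$. It also proposes two heuristics without general guarantees. One reuses outdated marginal gains, and the other lets each client report only a few promising items.

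Sampling users does not by itself remove the product. If $k$ equally important users care about disjoint groups of items, most of them must be kept, and querying their sum $m$ times costs $\Omega(km)$. We therefore ask whether an algorithm can ignore almost all *user–item pairs*, knowing nothing about the summands except submodularity.

**Our Results.** It can. With $\tilde O(n+m)$ evaluations, we obtain expected ratio $\alpha-\eta$ in each of the following cases.

**Table 1: The three cases considered.**

| Summands (all non-negative) | Constraint | $\alpha$ |
|---|---|---|
| monotone | cardinality or any matroid | $1-1/e$ |
| monotone | $p$-system | $1/(p+1)$ |
| possibly non-monotone | any matroid | $1/e$ |

No bound on the values of the summands is assumed. The ratio $1-1/e$ is the best possible with polynomially many queries, even for $n=1$ [20]. Thus, when $n\ge m$, optimizing $F$ to this ratio costs only polylogarithmically more than evaluating $F$ once, for fixed $\eta$.

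The idea is to view the marginal gains as an $n\times m$ matrix. In the monotone case, a greedy algorithm working at threshold $\lambda$ knows that all column sums are $O(\lambda)$. A sample of $\tilde O(m)$ entries, drawn in proportion to their size, therefore estimates all columns at once. We show how to draw this sample without reading the matrix, and that polylogarithmically many samples suffice. Our contributions are as follows.

- We give the algorithm. For monotone summands under a cardinality constraint, the count improves to $n+\tilde O(m)$, and planar facility location takes $\tilde O(n+m)$ total time. (Sections 4.1 and 4.2)
- For monotone summands in $[0,1]$, we give a private federated version with polylogarithmically many rounds. Ignoring privacy parameters, its additive error is $\tilde O(k\sqrt{lm})$, against $\tilde O(k^{3/2}(\sqrt n+\sqrt{lm})/\gamma)$ in [1], and it loses $\eta$ in the ratio. (Section 4.3)
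- We show that deterministic algorithms need nearly $nm$ evaluations unless $n$ is very small or $k$ is close to $m$. For $k\le m^{1-\Omega(1)}$ and fixed $\eta$, our randomized bound is optimal up to logarithmic factors. (Section 5)

## 2 RELATED WORK

**Submodular Maximization.** Stochastic greedy [18] and threshold greedy [2] make $\tilde O(m)$ queries to $F$, hence $\tilde O(nm)$ evaluations. Our outer loop combines known ideas: decreasing thresholds [2], continuous greedy and its measured variant [6, 13], and the insertion of random batches in algorithms of low adaptivity [3, 7, 11]. A fixed geometric schedule of batches was used for set cover in [9]. Our main new ingredient is the estimator that drives this loop.

**Decomposable Objectives.** Sparsification [16, 23] and weighted mini-batches [24] reduce the number of summands, but computing their sampling weights takes $\Omega(nm)$ evaluations. Schwartzman [24] avoids this step under smoothing assumptions. Stochastic and federated continuous greedy [19, 22] compute an $m$-dimensional gradient for each sampled user.

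The closest earlier ideas concern objectives with explicit structure. Bateni et al. [4] sketch coverage instances with $\tilde O(m)$ incidences. Cohen [8] runs approximate greedy from weighted samples of a utility matrix, given sorted access and search oracles for that matrix. We assume only value oracles for arbitrary submodular summands.

**Differentially Private Submodular Optimization.** With a trusted curator and fixed $\eta$, the optimal additive error for decomposable monotone objectives is about $k\log m/\varepsilon$ [14, 15]. We use the untrusted-server model of [1]. We do not claim that our additive error is optimal there.

## 3 PRELIMINARIES

**Submodular Maximization.** Let $|V|=m\ge2$, let $f_1,\dots,f_n:2^V\to\mathbb R_{\ge0}$ be submodular, and let $F=\sum_if_i$. An *evaluation* returns $f_i(S)$ for one $i$ and one set $S$ of any size. We write $f(T\mid X)=f(X\cup T)-f(X)$, $y^+=\max(y,0)$ and $y^-=\max(-y,0)$.

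The feasible sets form a downward-closed family $\mathcal I$. Without loss of generality it contains all singletons. Let $k$ be the largest size of a feasible set, and let $\mathrm{OPT}=\max_{S\in\mathcal I}F(S)$. An item $v\notin S$ is *addable* if $S+v\in\mathcal I$. In a *$p$-system*, the maximal feasible subsets of any set differ in size by a factor of at most $p$. Matroids have $p=1$.

Fix $\eta\in(0,1/10]$. Put $L=\lceil1/\eta\rceil$ and $\Gamma=\lceil c_0\ln(nm/\eta)\rceil$ for a large constant $c_0$. "With high probability" (w.h.p.) means with failure probability at most $(\eta/nm)^{c}$, where $c$ can be made arbitrarily large by increasing $c_0$. The notation $\tilde O$ hides factors polynomial in $\log(nm)$ and $1/\eta$.

**Basic Facts.** Let $f\ge0$ be submodular. For disjoint sets $T_1,T_2,\dots$,
$$\sum\nolimits_j f(T_j\mid X)^-\le f(X).\tag{1}$$
Indeed, if $T$ is the union of the sets with negative gain, then $f(T\mid X)$ is at least $-f(X)$ and at most the sum of their gains. We also use the following known results.

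- **(F1)** A uniformly random subset of $B$ has expected value at least $M/4$, where $M=\max_{X\subseteq B}f(X)$ [12]. It therefore has value at least $M/8$ with probability at least $1/8$. So eight times the largest of $\Gamma$ samples is always at most $8M$, and w.h.p. at least $M$.
- **(F2)** If a random set $R$ contains each item with probability at most $x$, then $\mathbb Ef(R\cup X)\ge(1-x)f(X)$ [5].
- **(F3)** Let $R$ contain items independently, with probability vector in a matroid polytope. Randomized pipage rounding, which never evaluates $f$, returns an independent set $S$ with $\mathbb Ef(S)\ge\mathbb Ef(R)$ [6, 25].
- **(F4)** A sum of independent variables in $[0,b]$ with mean at most $W$ deviates from its mean by more than $\beta W$ with probability at most $2e^{-\beta^2W/(3b)}$, for $\beta\le1$ (Chernoff).

**Differential Privacy.** In the federated setting of [1], the summands are divided among $l$ clients and $n$ is public. A protocol is *$(\varepsilon,\delta)$-private* if the following holds whenever inputs $D,D'$ differ in one summand of one client. For every event $E$ determined by the messages and by the data and coins of the server and the other clients, $\Pr_D[E]\le e^\varepsilon\Pr_{D'}[E]+\delta$.

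## 4 OUR ALGORITHMS

We first estimate all marginal gains at once, then build a greedy algorithm on these estimates, and finally make it private.

### 4.1 Estimating All Marginal Gains

**Algorithm Description.** Consider one summand $f$, a set $X$, candidates $U\subseteq V$, and a scale $\theta>0$. Write $a_v=f(v\mid X)$. We want to list each $v\in U$ with probability $\min(1,|a_v|/\theta)$ without computing all the $a_v$. Algorithm 1 places the items on a circle and searches with a threshold that rises with the distance from a random point.

> **Algorithm 1: Sample$(f,X,U,\theta)$**
>
> 1. Give the items of $U$ positions $z_v\in[0,1)$, equally spaced unless stated otherwise. Build a balanced binary tree on the items in this order, and identify each node with its set of leaves.
> 2. Draw $\xi$ uniformly from $[0,1)$ and put $u_v=(z_v-\xi)\bmod1$.
> 3. Visit the root. At an internal node $I$, compute $h(I)$, and visit both children if $h(I)>\theta\min_{v\in I}u_v$.
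> 4. At a visited leaf $v$, compute $a_v$ and list $(v,a_v)$ if $|a_v|>\theta u_v$.
>
> For monotone $f$, use $h(I)=f(I\mid X)$. Otherwise use $h(I)=3\max_T|f(T\mid X)|$, where $T$ ranges over $I$ and $\Gamma$ independent uniformly random subsets of $I$.

Now let $R$ be a random set that contains items independently, and let $B$ be the set of items it can contain. A deterministic set is a special case. Define
$$A_v=\mathbb E\,F(v\mid R),\qquad N_v=\mathbb E\sum\nolimits_if_i(v\mid R)^-,\qquad C_v=A_v-\eta N_v.$$
For monotone summands, $N_v=0$ and $C_v=A_v$. In general, the discount $\eta N_v$ pays for the error caused by cancellation between summands. By (1),
$$\sum\nolimits_vN_v\le\mathbb EF(R).\tag{2}$$
A subset of $U$ is a *correct answer at threshold $\lambda$* if it contains every $v\in U$ with $C_v\ge\lambda$ and no $v$ with $A_v<(1-\eta)\lambda$. Algorithm 2 finds one, using the unbiased weights of threshold sampling [10].

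> **Algorithm 2: Filter$(R,U,\lambda)$**
>
> 1. Put $\tau=\eta^2\lambda/\Gamma$ and $\hat P_v=\hat N_v=0$ for $v\in U$.
> 2. For each $i$, compute the estimate $\hat M_i$ of $M_i=\max_{X\subseteq B}f_i(X)$ from (F1). For monotone $f_i$, use $\hat M_i=f_i(B)$. Put $r_i=\lceil(\lambda+\hat M_i)/\tau\rceil$.
> 3. For each $i$, repeat independently $r_i$ times: draw $X\sim R$ and run Sample$(f_i,X,U,r_i\tau)$. For each listed $(v,a)$, add $\max(|a|/r_i,\tau)$ to $\hat P_v$ if $a>0$, and to $\hat N_v$ otherwise.
> 4. Return $\{v\in U:\hat P_v-(1+\eta/2)\hat N_v\ge(1-\eta/2)\lambda\}$.

**Theoretical Analysis.** The cost of sampling depends on the total marginal gain, and only logarithmically on the number of items.

**Lemma 4.1.** *For any positions, Sample w.h.p. lists exactly the items with $|a_v|>\theta u_v$. Its expected number of evaluations is*
$$O(\Gamma\log m)\cdot\Big(1+\frac{f(X)+\sum_{v\in U}a_v^+}{\theta}\Big).$$
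*For monotone $f$, the list is always exact and the bound is $O(\log m)(1+\sum_{v\in U}a_v/\theta)$.*

**Lemma 4.2.** *Suppose that $B$ is a union of at most $L$ feasible sets. Suppose also that the summands are monotone or that $R$ contains each item with probability at most $3/4$. If $\lambda\ge\eta\,\mathrm{OPT}/m$ and $C_v\le2\lambda$ for all $v\in U$, then Filter is correct w.h.p. and makes $O(\Gamma^3\eta^{-4}(n+m))$ evaluations in expectation.*

These lemmas are proved in Appendices A.1 and A.2.

### 4.2 Greedy Selection with Outdated Gains

**Algorithm Description.** Calling Filter after every insertion would cost a factor of $k$. Algorithm 3 instead draws items at random and refreshes its information only when the number of draws has grown by a factor of about $1+\eta$. It takes a random set $R_0$ and a rate $q$. We write $R_S$ for the union of $R_0$ with a set that contains each item of $S$ independently with probability $q$.

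> **Algorithm 3: Pass$(R_0,q,\lambda_0,\lambda_{\min})$**
>
> Start with $S=\emptyset$. For $\lambda=\lambda_0,\ \lambda_0/(1+\eta),\dots$, as long as $\lambda\ge\lambda_{\min}$, run the following *phase*.
>
> 1. Put $U=V$ and $d=0$.
> 2. Replace $U$ by Filter$(R_S,\{v\in U:v\text{ is addable}\},\lambda)$.
> 3. If $U=\emptyset$ or $d\ge m\Gamma$, end the phase.
> 4. Put $b=\max(1,\lfloor\eta d\rfloor)$ and increase $d$ by $b$.
> 5. Repeat $b$ times: draw $v$ uniformly from $V$, and insert it into $S$ if it lies in $U$ and is addable. Then go to step 2.
>
> Return $S$.

For monotone summands under a cardinality or $p$-system constraint, the *driver* runs one pass with $R_0=\emptyset$ and $q=1$ and returns its output. For matroids, it runs $L$ passes with $q=1/L$. The first has $R_0=\emptyset$, and each later pass takes the final $R_S$ of the previous one as its $R_0$. The driver then rounds the last random set by (F3).

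**Theoretical Analysis.** The next lemma applies to any implementation of Filter.

**Lemma 4.3.** *Let $\lambda_0/\lambda_{\min}\le nm/\eta$. The driver makes at most $K=O(\Gamma^2/\eta^3)$ calls to Filter. Suppose that $\lambda_0\ge\mathrm{OPT}$, and that every call whose candidates satisfy $C_v\le2\lambda$ is correct w.h.p. Then w.h.p. all calls satisfy this condition, and in each case of Table 1 the output obeys*
$$\mathbb EF(S)\ge(\alpha-O(\eta))\,\mathrm{OPT}-2k\lambda_{\min}.$$

Combining the lemmas gives our main result.

**Theorem 4.4.** *In each case of Table 1, a randomized algorithm makes $\tilde O(n+m)$ evaluations and returns a feasible set $S$ with $\mathbb EF(S)\ge(\alpha-\eta)\,\mathrm{OPT}$.*

**Corollary 4.5.**

*(a) For monotone summands and a cardinality constraint, $n+m\cdot\mathrm{poly}(\log m,1/\eta)$ evaluations give expected ratio $1-1/e-\eta$.*

*(b) In each case of Table 1, if the summands take values in $[0,1]$, then $m\cdot\mathrm{poly}(\log m,1/\eta)$ evaluations give $\mathbb EF(S)\ge\alpha\,\mathrm{OPT}-\eta n$.*

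*(c) Let users and items be points in the plane. Let $f_i(\emptyset)=0$, and otherwise let $f_i(S)$ be a non-negative, non-increasing, constant-time computable function of the distance from user $i$ to $S$. Under a cardinality constraint, expected ratio $1-1/e-\eta$ is achievable in $\tilde O(n+m)$ time on a real RAM.*

Part (c) includes the Gaussian-kernel objective of [1]. Appendices A.3 and A.4 contain the proofs.

### 4.3 The Private Federated Algorithm

**Algorithm Description.** Let the summands be monotone with values in $[0,1]$. Put
$$s=1+\frac{\ln(2/\delta)}{\varepsilon},\qquad\sigma=4s\sqrt{mK},\qquad\lambda_0=n,\qquad\lambda_{\min}=\frac{\Gamma\sigma\sqrt l}{\eta^2}.$$
The server runs the driver and replaces each call to Filter by one round of Algorithm 4.

> **Algorithm 4: Private-Filter$(R,U,\lambda)$**
>
> 1. Put $\tau=\min(m,\eta^2\lambda/\Gamma)$, so that $\tau\ge1$. Define $\rho\in(0,1)$ by $\rho/(1-\rho)^2=\sigma^2/\tau^2$.
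> 2. For each of its summands $f_i$, a client draws $X_i\sim R$ and runs Sample$(f_i,X_i,U,\tau)$ with fresh independent uniform positions.
> 3. For each $v\in U$, the client sends the number of its summands that listed $v$, plus an independent integer $Z$ with $\Pr[Z=z]\propto\rho^{|z|}$.
> 4. The server keeps $v$ if $\tau$ times the sum of the reports for $v$ is at least $(1-\eta/2)\lambda$.

**Theoretical Analysis.** A listed pair has weight $\tau$ but appears with probability at most $1/\tau$. This randomness allows noise of standard deviation $O(\sigma)$ per client, after scaling by $\tau$, at every threshold.

**Theorem 4.6.** *Let $\varepsilon\in(0,1]$ and $\delta\in(0,1)$, and let the summands be monotone with values in $[0,1]$. The protocol is $(\varepsilon,\delta)$-private, has $O(\Gamma^2/\eta^3)$ rounds, and makes $\tilde O(n+m)$ evaluations in expectation, summed over all clients. In the first two cases of Table 1,*
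$$\mathbb EF(S)\ge(\alpha-O(\eta))\,\mathrm{OPT}-\tilde O\big(k\sqrt{lm}\,\log(2/\delta)/\varepsilon\big).$$

The proof is in Appendix A.5.

## 5 LOWER BOUNDS

Both bounds below hold for additive summands with weights in $\{0,1\}$, under a cardinality constraint $k$.

**Theorem 5.1.** *Fix $\alpha\in(0,1]$ and put $w=\lfloor4/\alpha\rfloor+1$.*

*(a) A randomized algorithm with expected ratio $\alpha$ needs at least $(\alpha-k/m)n$ evaluations in the worst case.*

*(b) If $k\le m/w$ and $n\ge3w\ln(2m)$, a deterministic algorithm with ratio $\alpha$ needs $\Omega(nm/\log m)$ evaluations as $m\to\infty$.*

The proof is in Appendix A.6. Peng and Rubinstein [21] show that, for $k\le m^{1-\Omega(1)}$, any constant ratio requires $m/\mathrm{polylog}\,m$ queries, even for one monotone submodular function and with randomization. Together with (a), this makes Theorem 4.4 optimal up to logarithmic factors for such $k$ and fixed $\eta$.

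## 6 CONCLUSION

For decomposable submodular maximization, the numbers of users and items enter the query complexity additively rather than multiplicatively. For bounded monotone summands, this remains true with privacy against an untrusted server.

The hidden factors are large, and we have not tested the algorithms experimentally. Except in Corollary 4.5(c), our bounds count evaluations rather than running time. It remains open to determine the optimal dependence on $\eta$, and to exceed $1/e$ for non-monotone summands within the same budget.

## A OMITTED PROOFS

### A.1 Proof of Lemma 4.1

Write $g(T)=f(T\mid X)$. This function is submodular and $g(\emptyset)=0$. Regard all values $h(I)$ as drawn in advance, independently of $\xi$.

*Correctness.* It suffices to show that $h(I)\ge|a_v|$ whenever $v\in I$, since the search then reaches every $v$ with $|a_v|>\theta u_v$. For monotone $f$ this is immediate. Otherwise there are two cases.

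If $a_v>0$, every partition $(T,T')$ of $I-v$ satisfies
$$g(T+v)+g(T'+v)\ge g(I)+a_v.$$
So either $|g(I)|\ge a_v/3$, or at least half of the subsets containing $v$ have $g\ge a_v/3$.

If $a_v<0$, every $T\subseteq I-v$ satisfies $g(T)-g(T+v)\ge|a_v|$. So at least half of all subsets have $|g|\ge|a_v|/2$.

In both cases $\Pr[h(I)<|a_v|]\le(3/4)^\Gamma$. A union bound over $I$ and $v$ proves correctness.

*Cost.* Let $\mathrm{len}(I)=\max_{v\in I}z_v-\min_{v\in I}z_v$. The event $\min_{v\in I}u_v<y$ forces $\xi$ into an arc of length $\mathrm{len}(I)+y$. Hence the children of $I$ are visited with probability at most $\mathrm{len}(I)+h(I)/\theta$.

At a fixed depth, the nodes are disjoint and their lengths sum to at most 1. For monotone $f$, submodularity gives $\sum_Ih(I)\le\sum_va_v$. In general, $h(I)=3|g(T_I)|$ for some $T_I\subseteq I$. Submodularity gives $\sum_Ig(T_I)^+\le\sum_va_v^+$, and (1) gives $\sum_Ig(T_I)^-\le f(X)$.

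There are $O(\log m)$ depths. A visit costs $O(1)$ evaluations in the monotone case and $O(\Gamma)$ otherwise. ∎

### A.2 Proof of Lemma 4.2

Put $P_{iv}=\mathbb Ef_i(v\mid R)^+$ and $P_v=\sum_iP_{iv}=A_v+N_v$.

*Cost.* Each subset of $B$ is a union of $L$ feasible sets, so its $F$-value is at most $L\cdot\mathrm{OPT}$ by subadditivity. Applying (F1) to each summand gives
$$\sum\nolimits_iM_i\le4L\cdot\mathrm{OPT}=O(m\lambda/\eta^2).$$
Since $P_v=C_v+(1+\eta)N_v$, inequality (2) gives $\sum_{v\in U}P_v\le2m\lambda+2\sum_iM_i$. By Lemma 4.1, step 3 has expected cost
$$O(\Gamma\log m)\sum_i\Big(r_i+\frac{M_i+\sum_{v\in U}P_{iv}}{\tau}\Big)=O\Big(\Gamma^2\,\frac{\lambda}{\tau}\Big(n+\frac m{\eta^2}\Big)\Big).$$
Step 2 adds $O(n\Gamma)$. As $\lambda/\tau=\Gamma/\eta^2$, the bound follows.

*Concentration.* W.h.p. $\hat M_i\ge M_i$ for all $i$, and we fix such estimates. W.h.p. all lists are exact, so it suffices to analyze the estimator with exact lists. Each $u_v$ is uniform. Thus $\hat P_v$ and $\hat N_v$ are each a sum of independent non-negative terms, with means $P_v$ and $N_v$.

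By monotonicity or (F2), $f_i(\{v\})\le4\,\mathbb Ef_i(R+v)\le4(M_i+P_{iv})$. For $X\subseteq B$ we have $-M_i\le f_i(v\mid X)\le f_i(\{v\})$. Hence every term is at most
$$\max\Big(\tau,\ 4\tau\,\frac{M_i+P_{iv}}{\lambda+M_i}\Big)\le\frac{4\tau W}{\lambda},\qquad\text{where }W=\lambda+P_v+N_v.$$
By (F4), w.h.p. both estimates are within $\eta W/24$ of their means, for all $v$. The statistic in step 4 is then within $\eta(\lambda+A_v+2N_v)/8$ of $A_v-\eta N_v/2$.

*Correctness.* If $C_v\ge\lambda$, then $A_v\ge\lambda+\eta N_v$, and the statistic is at least
$$(1-\eta/8)A_v-3\eta N_v/4-\eta\lambda/8\ge(1-\eta/4)\lambda.$$
So $v$ is kept. Conversely, if $v$ is kept, then $(1+\eta/8)A_v+\eta\lambda/8\ge(1-\eta/2)\lambda$, which implies $A_v\ge(1-\eta)\lambda$. ∎

### A.3 Proof of Lemma 4.3

A pass has $O(\Gamma/\eta)$ phases. Once $d\ge2/\eta$, each batch multiplies $d$ by at least $1+\eta/2$, so a phase has $O(\Gamma/\eta)$ batches. This gives the bound $K$.

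**The ideal run.** Consider a run in which wrong answers are replaced by correct ones and each phase continues until $U=\emptyset$.

All gains refer to the current random set $R$. Put $x_v=\Pr[v\in R]$ and $\phi(y)=y-\eta y^-$, an increasing function. Then
$$A_v=(1-x_v)\,\mathbb EF(v\mid R-v),\qquad C_v=(1-x_v)\,\mathbb E\sum\nolimits_i\phi\big(f_i(v\mid R-v)\big).\tag{3}$$
The vector $x$ only grows, so both expectations only decrease. In particular, $A_v^+$ and $C_v^+$ never increase.

An item that is addable at the end of a phase was rejected by a call in that phase, so it has $C_v<\lambda$. At the start of a pass, $C_v\le F(\{v\})\le\lambda_0$. Therefore every addable item satisfies
$$C_v\le(1+\eta)\lambda\ \text{ during phase }\lambda,\qquad C_v\le2\lambda_{\min}\ \text{ at the end of the pass}.\tag{4}$$

So every call in the ideal run meets the hypothesis of the lemma. Moreover, a drawn item is absent from all later candidate sets of its phase, and w.h.p. every item appears among $m\Gamma$ draws. The real and ideal runs therefore agree w.h.p. Outputs have value in $[0,\mathrm{OPT}]$, so it suffices to analyze the ideal run.

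**Few insertions are outdated.** Call an insertion in phase $\lambda$ *good* if $A_v\ge(1-\eta)\lambda$ just before it, and *bad* otherwise.

Fix a phase. Let $U_j$ be the set used in batch $j$, taken to be empty after the phase ends. Let $b_j$ be the size of that batch, which is deterministic, and put $\nu_j=\mathbb E|U_j|/m$.

Before a draw in batch $j$, let $H$ consist of the addable items of $U_j$ with $A_v\ge(1-\eta)\lambda$. Then $U_{j+1}\subseteq H\subseteq U_j$, by correctness, (3) and downward closure. The draw is thus a good insertion with probability at least $\nu_{j+1}$, and a bad one with probability at most $\nu_j-\nu_{j+1}$. If $b_j=1$, it cannot be bad. Otherwise $b_j\le\eta\sum_{j'<j}b_{j'}$. Hence
$$\mathbb E[\#\text{bad}]\le\eta\sum_j\sum_{j'<j}b_{j'}(\nu_j-\nu_{j+1})\le\eta\sum_{j'}b_{j'}\nu_{j'+1}\le\eta\,\mathbb E[\#\text{good}].\tag{5}$$

For one pass, let $\Lambda$ be the sum of the thresholds at which its items were inserted. Let $\Pi$ be the sum of their values $A_v^+$ just before insertion. Summing (5) over phases with weights $\lambda$ gives
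$$\mathbb E\Pi\ge(1-2\eta)\,\mathbb E\Lambda.\tag{6}$$
Below, $O$ is an optimal set and $\zeta=2k\lambda_{\min}$.

**Cardinality, monotone summands.** By (4), $\mathrm{OPT}-F(S)\le k(1+\eta)\lambda$ before each insertion. A good insertion therefore multiplies this gap by at most $1-(1-2\eta)/k$, and a bad one does not increase it. If finally $|S|=k$, the gap is at most
$$e^{-(1-2\eta)(k-\#\text{bad})/k}\,\mathrm{OPT}\le(1/e+2\eta+\#\text{bad}/k)\,\mathrm{OPT}.$$
If $|S|<k$, it is at most $\zeta$ by (4). Since (5) gives $\mathbb E[\#\text{bad}]\le\eta k$, the claim follows.

**One pass in a $p$-system.** For $y>2\lambda_{\min}$, let $O_y$ consist of the items of $O$ with $C_v>y$ at the end of the pass. Let $S_y$ consist of the items inserted in phases with $(1+\eta)\lambda>y$.

If there is no such phase, then $O_y=\emptyset$. Otherwise the last such phase has $\lambda\le y$, so no item of $O_y$ is addable at its end. Thus $S_y$ is a maximal feasible subset of $S_y\cup O_y$, and $|O_y|\le p|S_y|$. Integrating over $y$ gives
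$$\sum\nolimits_{v\in O}C_v\le\zeta+p(1+\eta)\Lambda.$$
Let $R$ be the final random set of the pass and put $G=\mathbb E_RF(R)$. Submodularity gives $\sum_{v\in O}A_v\ge\mathbb E_RF(R\cup O)-G$. With (2), we obtain
$$\mathbb E_RF(R\cup O)-(1+\eta)G\le\zeta+p(1+\eta)\Lambda.\tag{7}$$

For monotone summands and $q=1$, we have $G=F(S)\ge\Pi$ and $F(S\cup O)\ge\mathrm{OPT}$. Then (6) and (7) give $\mathbb EF(S)\ge(1-3\eta)(\mathrm{OPT}-\zeta)/(p+1)$.

**Matroids.** Use a subscript $t$ for pass $t$. The vector $x$ is always dominated by an average of $L$ indicator vectors of independent sets. It therefore lies in the matroid polytope, and $G_t\le\mathrm{OPT}$ by (F3). After pass $t$, every $x_v$ is at most $1-(1-q)^t\le3/4$. Thus $\mathbb E_RF(R\cup O)\ge c_t\mathrm{OPT}$, where $c_t=1$ for monotone summands and $c_t=(1-q)^t$ in general, by (F2).

Inserting $v$ changes $\mathbb E_RF(R)$ by $qA_v$. Hence $\Phi_t=F(\emptyset)+q\sum_{t'\le t}\Pi_{t'}$ is at least $G_t$. Put $\zeta'=\zeta+4\eta\,\mathrm{OPT}$. From (6) and (7),
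$$\mathbb E\Phi_t-\mathbb E\Phi_{t-1}\ge q\,(c_t\mathrm{OPT}-\mathbb E\Phi_t-\zeta').$$
Solving this recurrence gives
$$\mathbb E\Phi_L\ge\mathrm{OPT}\sum_{t=1}^Lq\,c_t\,(1+q)^{-(L-t+1)}-\zeta'.$$
For monotone summands, the sum equals $1-(1+q)^{-L}\ge1-1/e-O(\eta)$. In general it is at least $(1-q)^{L+1}\ge1/e-O(\eta)$.

It remains to bound $\Phi_L-G_L$, the total loss from insertions with $A_v<0$. By (3), such an item has negative gain forever after. No later call keeps it, so each item causes at most one such loss. By (3) and $1-x_v\ge1/4$, that loss is at most $4q$ times the final value of $A_v^-$, and $A_v^-\le N_v$. By (2), the total is at most $4qG_L\le4\eta\,\mathrm{OPT}$. Rounding by (F3) completes the proof. ∎

### A.4 Proofs of Theorem 4.4 and Corollary 4.5

*Theorem 4.4.* By subadditivity, $F^*=\max_{X\subseteq V}F(X)$ lies in $[\mathrm{OPT},m\,\mathrm{OPT}]$. Estimate it by (F1) with $n\Gamma$ evaluations, or use $F(V)$ in the monotone case. If the estimate is zero, return $\emptyset$. Otherwise, repeated halving gives $O(\log m)$ guesses $\lambda_0$, one of which w.h.p. lies in $[\mathrm{OPT},2\,\mathrm{OPT}]$.

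For each guess, run the driver with $\lambda_{\min}=\eta\lambda_0/m$. Let $Q_0$ be $K$ times the bound in Lemma 4.2. Abort a run, with output $\emptyset$, if it reaches $Q_0/\eta$ evaluations. Evaluate $F$ on each output and return the best. The total cost is $O(\Gamma^6\eta^{-8}(n+m))$.

For the right guess, Lemma 4.2 applies to every call whose candidates satisfy $C_v\le2\lambda$. These calls have expected total cost at most $Q_0$, and by Lemma 4.3 there are w.h.p. no others. By Markov's inequality, this run is aborted with probability $O(\eta)$. Since $2k\lambda_{\min}\le4\eta\,\mathrm{OPT}$, Lemma 4.3 gives ratio $\alpha-O(\eta)$. Rescale $\eta$. ∎

*Corollary 4.5(a).* Query every $f_i(V)$, and assume $F(V)>0$. By subadditivity, $\mu=\mathrm{OPT}/F(V)\ge k/(2m)$. Draw $n'=\Theta(m\ln(m/\eta)/\eta^2)$ indices independently, with probabilities proportional to $f_i(V)$, and use the summands $f_i/f_i(V)$.

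On a feasible set $S$, each sampled summand lies in $[0,1]$ and has mean $F(S)/F(V)\le\mu$. There are at most $(m+1)^k$ feasible sets. By (F4) and a union bound, with probability at least $1-\eta$ all their empirical means are accurate to within $\eta\mu$. Apply Theorem 4.4 to the sample and rescale $\eta$.

*(b)* Draw $\lceil(m+\ln(2/\eta))/\eta^2\rceil$ summands uniformly and independently. By Hoeffding's inequality, with probability at least $1-\eta$ their average is within $\eta$ of $F/n$ on all $2^m$ sets. Apply Theorem 4.4 to the sample and rescale $\eta$.

*(c)* Here $R=S$ is deterministic, and all summands use the same tree within a call to Filter. Build a planar nearest-neighbor structure for $S$ and for each tree node, in $O(m\log^2m)$ time per call. Each evaluation then takes $O(\log m)$ time. With equally spaced positions, $\min_{v\in I}u_v$ can also be found within this time. The evaluations on $V$ and on the outputs are handled in the same way, and all remaining work takes $\tilde O(n+m)$ time. ∎

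### A.5 Proof of Theorem 4.6

The positions are independent and uniform, so the $u_v$ are too. Given $X_i$, summand $i$ therefore lists the items independently, with probabilities $f_i(v\mid X_i)/\tau\le1/\tau$.

**Privacy.** Fix neighboring inputs. Condition on all randomness except the noise of the affected client and the values $u_v$ of the changed summand. The client sends at most $mK$ numbers. Given the past, each is a known integer plus $Z+\mathrm{Ber}(\pi)$ on one input, and the same integer plus $Z+\mathrm{Ber}(\pi')$ on the other, where $\pi,\pi'\in[0,1/\tau]$.

Relative to the law of $Z$, the law of $Z+\mathrm{Ber}(\pi)$ has density $1+\pi Y$. Here $Y(z)=(1-\rho)/\rho$ for $z\ge1$, and $Y(z)=-(1-\rho)$ for $z\le0$. Direct calculation gives
$$\mathbb EY(Z)^2=\frac{(1-\rho)^2}{\rho}=\frac{\tau^2}{\sigma^2},\qquad|Y|\le\frac{(1-\rho)^2}{\rho}+(1-\rho)\le\frac{\tau^2}{\sigma^2}+\frac\tau\sigma\le\frac{\tau}{3s}.$$
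The last step uses $\tau\le m$ and the definition of $\sigma$.

The likelihood ratio of one report is $1+\Delta$, where $\Delta=(\pi-\pi')Y/(1+\pi'Y)$. Under the second input, $\mathbb E\Delta=0$, $|s\Delta|\le1$ and $\mathbb E\Delta^2\le2/\sigma^2$. Therefore
$$\mathbb E(1+\Delta)^s\le\mathbb Ee^{s\Delta}\le1+2s^2/\sigma^2\le e^{1/(8mK)}.$$
As in Rényi accounting [17], these conditional bounds multiply. The likelihood ratio $\mathcal L$ of the whole transcript thus satisfies $\mathbb E_{D'}\mathcal L^s\le2$. Hence $\Pr_D[\mathcal L>e^\varepsilon]\le2e^{-(s-1)\varepsilon}=\delta$. This proves the privacy inequality, and averaging removes the conditioning.

**Utility.** By (F4), the sampling error for $v$ is w.h.p. at most $\eta(\lambda+A_v)/24$. For the noise,
$$\mathbb Ee^{\beta Z}=\big(1-2(\sigma/\tau)^2(\cosh\beta-1)\big)^{-1}.$$
Take $\beta=\min(1,\tau/(2\sigma\sqrt l))$. Then $(\mathbb Ee^{\beta Z})^l\le(1-1/(2l))^{-l}\le2$, so
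$$\Pr\Big[\tau\Big|\sum\nolimits_{j=1}^lZ_j\Big|>\frac{\eta\lambda}{24}\Big]\le4\exp\Big(-\frac{\eta\lambda}{24\max(\tau,2\sigma\sqrt l)}\Big)\le4e^{-\Gamma/48}.$$
The last step uses $\lambda\ge\lambda_{\min}$. The total error is thus w.h.p. at most $\eta(\lambda+A_v)/8$, and the call is correct as in Appendix A.2. Lemma 4.3 now gives the round and utility bounds.

**Cost.** By Lemma 4.1, a call whose candidates satisfy $A_v\le2\lambda$ has expected cost $O(\log m)(n+m\lambda/\tau)$. Since $\lambda\le n$, we have $m\lambda/\tau\le n+m\Gamma/\eta^2$. By Lemma 4.3, other calls occur with probability at most $1/(nm)$, and no call ever costs more than $O(nm)$. ∎

### A.6 Proof of Theorem 5.1

*(a)* Choose $i$ and $v$ uniformly. Let $f_i(S)=\mathbf 1[v\in S]$, and let all other summands be zero. Compare the run with the run on the all-zero input, using the same coins. If the algorithm makes at most $Q$ evaluations, the runs differ with probability at most $Q/n$. The output of the all-zero run contains $v$ with probability at most $k/m$. Thus $\alpha\le Q/n+k/m$.

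*(b)* Form $d=\lfloor m/w\rfloor\ge k$ disjoint groups of $w$ items. A *word* is a set with one item from each group. An input consists of words $y_1,\dots,y_n$, with $f_i(S)=|S\cap y_i|$.

Call an input *flat* if no item lies in more than $2n/w$ words. By the Chernoff bound, a uniformly random input is flat with probability at least $1-me^{-n/(3w)}\ge1/2$.

Let the algorithm make at most $Q$ evaluations, and append the $n$ evaluations of its output $S$. There are at most $(m+1)^{Q+n}$ answer sequences. The inputs that produce a given sequence form a product set $\mathcal Y_1\times\dots\times\mathcal Y_n$. One such set contains a flat input and has probability at least $\frac12(m+1)^{-Q-n}$. On this set, both $S$ and $F(S)$ are constant, so $F(S)\le2kn/w$ throughout.

Let $e^{-H_i}$ be the probability of $\mathcal Y_i$. Then
$$\sum\nolimits_iH_i\le\ln2+(Q+n)\ln(m+1).$$
Suppose the right side is at most $nd/2$. For a uniformly random word $y$, let $\mathrm{dist}_i(y)$ be the least number of groups in which $y$ differs from a word of $\mathcal Y_i$. McDiarmid's inequality gives
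$$e^{-H_i}=\Pr[\mathrm{dist}_i=0]\le\exp\big(-2(\mathbb E\,\mathrm{dist}_i)^2/d\big).$$
By Cauchy–Schwarz, $\sum_i\mathbb E\,\mathrm{dist}_i\le\sum_i\sqrt{dH_i/2}\le nd/2$.

So there are a word $y$ and an input in the product set with $F(y)\ge nd/2$. The best $k$ items of $y$ have total value at least $kn/2$. The ratio on this input is at most $4/w<\alpha$, a contradiction. Therefore
$$Q>\frac{nd/2-\ln2}{\ln(m+1)}-n=\Omega\Big(\frac{nm}{\log m}\Big).\qquad∎$$
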